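# The π/2 stability bound of pipelined training from the Hessian of the loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability bound of Holanda and Cunha for the pipelined training of a residual network: an interpolating minimum has no unstable mode if the round-trip time of the signals, multiplied by the largest relaxation rate of the output, is below π/2. A shift of the clock at each depth turns the linearized pipeline into ordinary backpropagation, so that every mode satisfies one equation for the Hessian of the loss. The norm of this equation and one inner product prove the bound, for any width and any blocks. No transition matrix, delayed kernel, characteristic determinant or matrix square root is needed. A separate energy estimate shows that all solutions of the linearized equations converge exponentially, and that the threshold of each network lies strictly above π/2.

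## I. INTRODUCTION

A layer in a pipeline learns the effect of its parameters only after a signal has traveled to the output and back. If this takes too long, the correction arrives out of phase and training oscillates. Holanda and Cunha [1] describe the process by field equations in depth and training time and prove a bound valid for every network: there is no unstable mode as long as the round trip, in units of the shortest relaxation time of the output, stays below π/2. This is the result that Ref. [1] states as a theorem with a proof, and it is our subject. The action and the brackets constructed there play no part in it.

The constant π/2 has a long history. It is the threshold of a scalar equation with one delay [2]. For scalar equations with distributed delays it suffices to bound the mean delay, which takes a longer argument [3, 4]. Bliman and Ferrari-Trecate [5] obtain π/2 for a sum of semidefinite matrices with different delays. Like Ref. [1], they reduce a matrix characteristic equation to a scalar one with positive weights, bound the frequency, and observe that all cosines are positive. Nearest in method to our proof is the theory of Internet congestion control [6–8]. There the forward and return delays of each route are combined into its round trip by a diagonal change of variables, and general delays are then treated with the multivariable Nyquist criterion.

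We borrow this change of variables, and we keep from Refs. [1, 5] the pattern of a frequency bound followed by the sign of a cosine. The closing estimate of Ref. [1] is already short. The simplification comes from changing variables in the field equations before solving them, which removes the reduction that precedes that estimate and the auxiliary objects within it (Table I).

The results are the following. (i) In local clocks, the linearized pipeline is gradient flow for the Hessian of the loss, with each depth responding one round trip late. The bound follows in two lines (Sec. III). (ii) Reference [1] examines only exponential modes. An energy estimate treats all solutions, without the spectral theory of delay equations (Sec. IV A). (iii) The threshold of each network is strictly larger than π/2, and no larger constant works for all networks, as asserted in Ref. [1] (Sec. IV B).

TABLE I. The steps from the linearized field equations to the bound.

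| Step | Ref. [1] | Present proof |
|---|---|---|
| Transport | solved with the transition matrix, giving a delay for each pair of depths | removed by a shift of clocks |
| Modes | classified and reduced to a determinant in output space | used as they are |
| Symmetry | restored with $H^{1/2}$ and a scalar density over depth | that of the Hessian |
| Frequency | mass of the density, then an imaginary part | one norm |
| Sign | real part of the scalar equation | one inner product |

Section II states the bound, and the proof is complete at the end of Sec. III B. Section IV contains the additional results, Sec. V concludes, and the Appendix proves an elementary inequality used in Sec. IV.

## II. PIPELINED TRAINING NEAR A MINIMUM

### A. Field equations

Let $\tau\in[0,D]$ be the depth and $t$ the training time. A network with blocks $\mathbf f$ and cost $\ell$, both twice continuously differentiable, has parameters $W$, activations $\mathbf h$ and errors $\boldsymbol\delta$, with all samples stacked in one vector. For a damping $\gamma>0$ and a signal speed $c>0$, the model of Ref. [1] is

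$$
\begin{aligned}
\gamma\,\partial_tW&=-(\partial\mathbf f/\partial W)^T\boldsymbol\delta,\\
(\partial_t+c\,\partial_\tau)\mathbf h&=c\,\mathbf f(W,\mathbf h), & \mathbf h(0,t)&=\mathbf x,\\
(\partial_t-c\,\partial_\tau)\boldsymbol\delta&=c\,(\partial\mathbf f/\partial\mathbf h)^T\boldsymbol\delta, & \boldsymbol\delta(D,t)&=\nabla\ell(\mathbf h(D,t)).
\end{aligned}\tag{1}
$$

An interpolating minimum is a bounded stationary solution at whose output $\nabla\ell=0$ and $H=\nabla^2\ell$ is positive semidefinite. Its errors vanish. Write $J(\tau)=\partial\mathbf f/\partial\mathbf h$ and $B(\tau)=\partial\mathbf f/\partial W$ at the minimum. To first order, perturbations $(u,\mathbf p,\mathbf d)$ of $(W,\mathbf h,\boldsymbol\delta)$ obey

$$
\begin{aligned}
\gamma\,\partial_tu&=-B^T\mathbf d,\\
(\partial_\tau+c^{-1}\partial_t)\mathbf p&=J\mathbf p+Bu, & \mathbf p(0,t)&=0,\\
(\partial_\tau-c^{-1}\partial_t)\mathbf d&=-J^T\mathbf d, & \mathbf d(D,t)&=H\mathbf p(D,t).
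\end{aligned}\tag{2}
$$

Without their time derivatives, the last two lines are the forward and backward passes of synchronous training. For a parameter perturbation $v(\tau)$ they read

$$
\partial_\tau\mathbf p=J\mathbf p+Bv,\quad \mathbf p(0)=0,\qquad
\partial_\tau\mathbf d=-J^T\mathbf d,\quad \mathbf d(D)=H\mathbf p(D).\tag{3}
$$

We use the inner product $\langle w,v\rangle=\int_0^Dw^\dagger v\,d\tau$ and its norm. The Jacobian of the network is the map $\mathcal Jv=\mathbf p(D)$ defined by Eq. (3), and the neural tangent kernel is $K=\mathcal J\mathcal J^\dagger$.

### B. The stability bound

The round trip from depth $\tau$ to the output takes the time

$$
\theta(\tau)=\frac{2(D-\tau)}c,\qquad 0\le\theta\le T=\frac{2D}c .
$$

Let $\kappa_{\max}$ be the largest eigenvalue of $KH$. A *mode* is a nonzero solution of Eq. (2) proportional to $e^{st}$. It is *neutral* if $s=0$. The theorem of Ref. [1] is the following.

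*For any network and any interpolating minimum, if*

$$
G=\frac{\kappa_{\max}T}{\gamma}<\frac\pi2,\tag{4}
$$

*then every mode with* $\operatorname{Re}s\ge0$ *is neutral.*

In terms of the learning rate $\lambda=1/(\gamma c)$, the condition is $\lambda<\pi/(4D\kappa_{\max})$.

## III. THE PIPELINE AS DELAYED GRADIENT FLOW

### A. Local clocks

The synchronous passes compute a product with the Hessian $A$ of the loss,

$$
B^T\mathbf d=Av,\qquad A=\mathcal J^\dagger H\mathcal J.\tag{5}
$$

This is the usual adjoint identity of backpropagation [9]. If $\mathbf q$ is the forward solution for another perturbation $w$, then $\partial_\tau(\mathbf q^\dagger\mathbf d)=w^\dagger B^T\mathbf d$, which integrates to $(\mathcal Jw)^\dagger H\mathcal Jv=\langle w,B^T\mathbf d\rangle$. The operator $A$ is positive semidefinite, of finite rank, and has the same nonzero eigenvalues as $\mathcal J\mathcal J^\dagger H=KH$. Hence $\|A\|=\kappa_{\max}$.

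In the pipeline, label each signal by the time at which it is at the output:

$$
v(\tau,t)=u(\tau,t-\tfrac\theta2),\qquad
\hat{\mathbf p}(\tau,t)=\mathbf p(\tau,t-\tfrac\theta2),\qquad
\hat{\mathbf d}(\tau,t)=\mathbf d(\tau,t+\tfrac\theta2).
$$

Since $\theta'=-2/c$ and $\theta(D)=0$, the chain rule turns the last two lines of Eq. (2) into Eq. (3) for $(v,\hat{\mathbf p},\hat{\mathbf d})$, at each $t$. Thus $B^T\hat{\mathbf d}=Av$, and the first line of Eq. (2), taken at the time $t+\theta/2$, becomes

$$
\gamma\,\partial_tv(\tau,t+\theta)=-(Av)(\tau,t).\tag{6}
$$

### B. Proof of the bound

For a mode, Eq. (6) reads

$$
Av=-\gamma s\,e^{s\theta}v.\tag{7}
$$

Here $v\ne0$, since otherwise Eq. (3) makes all three fields vanish. Let $\operatorname{Re}s\ge0$. Then $|e^{s\theta}|\ge1$, and the norm of Eq. (7) gives

$$
\gamma|s|\,\|v\|\le\|Av\|\le\kappa_{\max}\|v\|.\tag{8}
$$

So $|s\theta|\le G<\pi/2$, and $\operatorname{Re}e^{s\theta}>0$ at every depth. The real part of the inner product of $sv$ with Eq. (7) is

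$$
0\le(\operatorname{Re}s)\,\langle v,Av\rangle=-\gamma|s|^2\int_0^D\big(\operatorname{Re}e^{s\theta}\big)\,|v|^2\,d\tau .\tag{9}
$$

The integral is positive, so $s=0$. ∎

### C. Relation to the delayed kernel

By Eq. (7), the neutral modes are the flat directions $Au=0$. For positive definite $H$, these are the perturbations that leave the output unchanged.

Reference [1] expresses the modes through the roots of $\det[\gamma s\,\mathbb I+M(s)H]$, where $M(s)=\mathcal Je^{-s\theta}\mathcal J^\dagger$. That form of the theorem is contained in ours. If $s\neq0$ is a root with null vector $\mathbf a$, then $v=e^{-s\theta}\mathcal J^\dagger H\mathbf a$ has $\mathcal Jv=-\gamma s\,\mathbf a\ne0$ and therefore solves Eq. (7). Under condition (4), this forces $\operatorname{Re}s<0$.

Neither this remark nor Eqs. (8) and (9) use any property of the measure $d\tau$. They therefore also cover the idealized kernels of Ref. [1] that are concentrated at single depths.

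## IV. STABILITY AS AN ENERGY ESTIMATE

### A. Convergence of all solutions

Equation (9) says that the loss falls as long as the gradient is positively correlated with its value one round trip earlier. The same mechanism controls an arbitrary solution if the sign of the cosine is replaced by the inequality

$$
-\pi\,\phi(0)\cdot\phi(1)\le\int_0^1\Big(|\phi'|^2-\frac{\pi^2}4|\phi|^2\Big)dx,\tag{10}
$$

valid for every real Lipschitz vector function $\phi$ (Appendix). This is the classical principle of least action for a harmonic oscillator over a quarter of its period, an inequality of Wirtinger type. Such inequalities are a standard tool for delay systems [10, 11], and integral estimates of the kind below are familiar from Popov's method [12].

Define

$$
\Gamma=\|\theta A\|/\gamma\le G,
$$

where $\theta$ acts by multiplication. Consider a real solution of Eq. (6) that is continuous in $t$ with values in $L^2$. Choose the origin of time so that the equation holds for $t\ge-2T$. Write $g=Av$ for the gradient, $E=\frac12\langle v,Av\rangle\ge0$ for the loss, and a dot for $\partial_t$. Since $A$ has finite rank, $g$ is a finite sum of fixed functions of $\tau$ with continuous coefficients. Equation (6) then shows that $v$ and $g$ are continuously differentiable in time for $t\ge-T$.

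*For every* $R\ge T$,

$$
\frac\pi\gamma E(R)+\Big(\frac{\pi^2}4-\Gamma^2\Big)\int_T^R\|\dot v\|^2dt\le\frac\pi\gamma E(0)+\Gamma^2\int_{-T}^T\|\dot v\|^2dt .\tag{11}
$$

*If* $\Gamma<\pi/2$, *and in particular under condition* (4), *the perturbation* $u$ *converges exponentially in* $L^2$ *to a flat direction.*

Proof: by Eq. (6), $\gamma\dot E=-\int_0^Dg(\tau,t)\cdot g(\tau,t-\theta)\,d\tau$. For $t\ge0$, inequality (10) with $\phi(x)=g(\tau,t-x\theta)$ gives

$$
\pi\gamma\dot E\le\int_0^1\!dx\int_0^D\!d\tau\,\Big[\theta^2|\dot g|^2-\frac{\pi^2}4|g|^2\Big](\tau,t-x\theta).
$$

Integrate over $0\le t\le R$. The shifted time $t-x\theta$ runs over an interval that lies in $[-T,R]$ and contains $[0,R-\theta]$. Since $\|\theta\dot g\|\le\gamma\Gamma\|\dot v\|$, the integral of $\theta^2|\dot g|^2$ is at most $\gamma^2\Gamma^2\int_{-T}^R\|\dot v\|^2dt$. By Eq. (6), the integral of $|g|^2$ is at least

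$$
\gamma^2\int_0^D\!d\tau\int_\theta^R|\dot v|^2dt\ \ge\ \gamma^2\int_T^R\|\dot v\|^2dt.
$$

This proves Eq. (11).

For $\Gamma<\pi/2$, the tail $I(a)=\int_a^\infty\|\dot v\|^2dt$ is therefore finite. Because $A$ has finite rank, $E\le C_0\|g\|^2$ for some constant $C_0$. Equation (6) then gives, for $a\ge0$,

$$
\int_a^{a+T}E\,dt\le C_0\gamma^2\int_a^{a+2T}\|\dot v\|^2dt.\tag{12}
$$

Apply Eq. (11) with the origin of time moved to $b\in[a,a+T]$, let $R\to\infty$, and average over $b$. With Eq. (12), the result is

$$
I(a+2T)\le C\,[\,I(a-T)-I(a+2T)\,],
$$

where $C$ does not depend on $a$. So $I$ shrinks at least by the factor $C/(C+1)$ in each time $3T$.

By the Cauchy–Schwarz inequality on successive intervals, $\int_a^\infty\|\dot v\|\,dt$ also decays exponentially, and $v$ converges exponentially to a limit $v_\infty$. Equation (12) gives $\langle v_\infty,Av_\infty\rangle=0$, hence $Av_\infty=0$. Finally, $u(\tau,t)=v(\tau,t+\theta/2)$ implies $\|u(t)-v(t)\|^2\le\frac T2I(t)$, so $u$ converges exponentially to the same limit. ∎

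### B. Depth profile and sharpness

*Every network with* $A\ne0$ *is stable in a range of* $G$ *that extends strictly beyond* $\pi/2$. Proof: the operator $\theta A$ has finite rank and attains its norm at a unit vector $w$. Since $\theta<T$ for $\tau>0$, we have $\|\theta Aw\|<T\|Aw\|\le T\kappa_{\max}$. The ratio

$$
r=\frac\Gamma G=\frac{\|(1-\tau/D)A\|}{\|A\|}
$$

is thus smaller than $1$, and it depends on neither $c$ nor $\gamma$. Section IV A gives stability for all $G<\pi/(2r)$. ∎

*No constant larger than* $\pi/2$ *is valid in Eq.* (4) *for all networks.* Proof: take the scalar block $f=W^2/2$ and the parameter field $W=b(\tau)$, with $b=\epsilon^{-1/2}$ on $[0,\epsilon]$ and $b=0$ elsewhere. Take $\ell=(h-y)^2/2$, with the target $y$ equal to the output. Then $J=0$, $B=b$ and $H=1$, so that $Av=b\langle b,v\rangle$ and $\kappa_{\max}=1$. For $\omega=\pi/[2(T-\epsilon/c)]$ and $v=e^{-i\omega\theta}b$, direct integration gives

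$$
Av=-iSb,\qquad S=\frac{\sin(\omega\epsilon/c)}{\omega\epsilon/c}.
$$

With $\gamma=S/\omega$, this is Eq. (7) for $s=i\omega$. The network has an undamped oscillation at $G=\omega T/S$, which tends to $\pi/2$ as $\epsilon\to0$. ∎

## V. CONCLUSION

The stability bound of Ref. [1] depends on the network only through the inequality $0\le A\le\kappa_{\max}$ for the Hessian of the loss. In local clocks, the upper bound keeps an unstable mode from turning through a right angle during one round trip, and the lower bound shows that such a mode cannot exist. For general solutions, the right angle reappears as the quarter period of an oscillator.

Like the theorem of Ref. [1], our results concern the linearized equations without momentum. The proof of Eq. (11) uses only Eq. (6) in the form $\gamma\dot v(\tau,t+\theta)=-g(\tau,t)$, together with $\dot E=\langle g,\dot v\rangle$ and $\|\theta\dot g\|\le\gamma\Gamma\|\dot v\|$, so it does not need a quadratic loss. In the nonlinear system (1), however, the backward pass meets parameters that have changed since the forward pass, and the force is no longer exactly a delayed gradient. We leave the extension to that system open.

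## APPENDIX: THE OSCILLATOR OVER A QUARTER PERIOD

Let $Q(\phi)$ be the right-hand side of Eq. (10). Write $\phi=e+\chi$, where

$$
e(x)=\phi(0)\cos\frac{\pi x}2+\phi(1)\sin\frac{\pi x}2 .
$$

Then $e''=-\pi^2e/4$, and $\chi$ vanishes at both ends. Integration by parts removes the cross term and gives

$$
Q(\phi)=\big[e\cdot e'\big]_0^1+Q(\chi)=-\pi\,\phi(0)\cdot\phi(1)+Q(\chi).
$$

Integrating $\chi'$ from both ends shows that $2|\chi(x)|\le\int_0^1|\chi'|$, so that $|\chi(x)|^2\le\frac14\int_0^1|\chi'|^2$. Hence $Q(\chi)\ge(1-\pi^2/16)\int_0^1|\chi'|^2\ge0$, which proves Eq. (10). ∎

## REFERENCES

[1] N. L. Holanda and I. E. Cunha, Training time and depth as a 1+1 field theory of learning (2026), arXiv:2611.40219, Sec. IV C.

[2] N. D. Hayes, Roots of the transcendental equation associated with a certain difference-differential equation, J. London Math. Soc. **25**, 226 (1950).

[3] T. Krisztin, Stability for functional differential equations and some variational problems, Tohoku Math. J. **42**, 407 (1990).

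[4] S. Bernard and F. Crauste, Optimal linear stability condition for scalar differential equations with distributed delay (2014), arXiv:1405.7333.

[5] P.-A. Bliman and G. Ferrari-Trecate, Average consensus problems in networks of agents with delayed communications (2005), arXiv:math/0503009, Theorem 5.

[6] R. Johari and D. K. H. Tan, End-to-end congestion control for the Internet: Delays and stability, IEEE/ACM Trans. Netw. **9**, 818 (2001).

[7] G. Vinnicombe, On the stability of end-to-end congestion control for the Internet, Tech. Rep. CUED/F-INFENG/TR.398, University of Cambridge (2000).

[8] F. Paganini, J. Doyle, and S. Low, Scalable laws for stable network congestion control, in *Proceedings of the 40th IEEE Conference on Decision and Control* (2001).

[9] Y. LeCun, A theoretical framework for back-propagation, in *Proceedings of the 1988 Connectionist Models Summer School* (Morgan Kaufmann, 1988), pp. 21–28.

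[10] K. Liu and E. Fridman, Wirtinger's inequality and Lyapunov-based sampled-data stabilization, Automatica **48**, 102 (2012).

[11] A. Seuret and F. Gouaisbaut, Wirtinger-based integral inequality: Application to time-delay systems, Automatica **49**, 2860 (2013).

[12] G. A. Leonov, V. Reitmann, and V. B. Smirnova, Convergent solutions of ordinary and functional-differential pendulum-like equations, Z. Anal. Anwend. **11**, 107 (1992).
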